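# Sharp Phase Transitions for High-Order Tensor Recovery under Arbitrary Transforms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regularized Kaczmarz methods for t-product systems converge to the solution of a convex program, which may differ from the tensor that was measured. We determine how many Gaussian horizontal slices are needed for the two to coincide. For every sparse tensor, every order, every power of the $\ell_1$-norm and every unitary transform defining a real t-product, we locate the phase transition with nonasymptotic error bounds. The proof establishes a kinematic formula for arbitrary convex sets and real or complex block-diagonal Gaussian matrices, with exponentially many blocks allowed. We then show that the worst-case cost of a transform, relative to unstructured Gaussian measurements, is exactly its coherence. The Fourier transform is asymptotically optimal for every tensor of vanishing density, whereas the cosine transform can require nearly $2^{m-2}$ times as many measurements at order $m$.

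## 1 Introduction

The t-product represents linear operators on multidimensional data by matrix products in a transform domain. Building on [2], Henneberger and Qin [1] developed Kaczmarz algorithms for the high-order model

$$
\min_{\mathcal X}\ \lambda\|\mathcal X\|_1^p+\tfrac12\|\mathcal X\|_F^2
\quad\text{s.t.}\quad \mathcal A*_L\mathcal X=\mathcal A*_L\hat{\mathcal X}. \tag{1}
$$

Their analysis concerns convergence to the minimizer, and they compare Fourier, cosine and wavelet transforms $L$ experimentally. This leaves two questions. When is the minimizer the true tensor $\hat{\mathcal X}$? How does the answer depend on $L$?

For an unstructured Gaussian matrix, recovery has a sharp transition at the statistical dimension of a descent cone [3–6]. A Gaussian t-product is instead block diagonal in the transform domain, and the regularizer couples its blocks. Restricted isometry estimates for such matrices [7, 8] contain coherence factors, as in [9], together with unspecified constants and extra logarithms.

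Precise results are known in narrower settings. Daniels et al. [10] derive the state evolution of message passing for multichannel convolutions, with independent signal entries and a fixed tube length. The universality theorems of [11, 12] treat structured matrices and random signals. Gaussian min-max theorems with several real blocks either lose a factor exponential in the number of blocks [13] or keep that number fixed [14]. To our knowledge, no earlier result locates the transition of (1) for an arbitrary fixed tensor and transform.

This paper makes three contributions.

1. We prove a two-sided kinematic formula for block-diagonal Gaussian matrices and arbitrary convex sets. Its error probability grows only linearly with the number of blocks. It gives the phase transition of (1) for every transform.
2. We prove that, up to logarithmic terms in the number of slices, the threshold lies between $\delta-s$ and $\mu\delta$ scalar measurements. Here $\delta$ is the unstructured Gaussian threshold, $s$ is the sparsity and $\mu$ is the coherence of $L$.
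3. We compute the threshold explicitly in the sparse limit. The formula shows that the factor $\mu$ cannot be improved for any transform.

We use Gordon's inequality [15] and adapt a conditioning argument of Cherapanamjeri and Nelson [16]. The remaining steps are an interpolation from real to complex matrices, a replacement of one block at a time by a circular cone, and a fixed-point choice of frequency weights.

Section 2 fixes notation and Section 3 defines the threshold. Section 4 states the main theorems, Section 5 gives extensions, and Section 6 compares transforms. Section 7 concludes. The main proofs are in the appendices.

## 2 Preliminaries

Let $\mathcal A\in\mathbb R^{n_1\times n_2\times n_3\times\cdots\times n_m}$ have independent standard normal entries. Fix a nonzero $\hat{\mathcal X}\in\mathbb R^{n_2\times l\times n_3\times\cdots\times n_m}$, a real $p\ge1$ and $\lambda>0$. The letters $c,C$ denote positive absolute constants.

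| Notation | Explanation |
|---|---|
| $N,\ n$ | $N=n_3\cdots n_m$ and $n=n_2N$ |
| $x\in\mathbb R^{n_2\times N}$ | a lateral slice, whose rows are tubes and whose columns are $x(t)$, $t\in[N]$ |
| $U$ | the matrix of $L$ on tubes, scaled to be unitary |
| $\mu$ | the coherence $N\max_{\omega,t}\lvert U_{\omega t}\rvert^2\in[1,N]$ |
| $\Pi_K,\ K^\circ$ | the projection onto $K$ and the polar cone of $K$ |

Complex spaces carry the real inner product $\operatorname{Re}\langle\cdot,\cdot\rangle$, and $\|\cdot\|$ is the Euclidean or Frobenius norm. *Standard Gaussian* means that all real coordinates are independent $N(0,1)$ variables.

We assume that the set of rows of $U$ is closed under conjugation, so that real tensors have real products. This covers Fourier transforms, real orthogonal transforms and their Kronecker products. Let $\Omega$ contain the real rows and one row from each conjugate pair. Put $(\mathbb F_\omega,d_\omega)=(\mathbb R,1)$ or $(\mathbb C,2)$, respectively. The map

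$$
x\mapsto(x_\omega)_{\omega\in\Omega},\qquad x_\omega=\sqrt{d_\omega}\sum_tU_{\omega t}\,x(t),
$$

is an isometry onto $\bigoplus_\omega\mathbb F_\omega^{n_2}$, and we identify the two spaces. Applied to $\mathcal A$, it gives independent standard Gaussian matrices $G_\omega\in\mathbb F_\omega^{n_1\times n_2}$. The equation $\mathcal A*_Lx=0$ says that $G_\omega x_\omega=0$ for all $\omega$. The row space is therefore

$$
\mathcal R=\bigoplus_\omega\operatorname{range}G_\omega^*.
$$

For $g$ standard Gaussian, write $\operatorname{gw}(X)=\mathbb E\max_{x\in X}\langle g,x\rangle$. For a closed convex cone $K$, write $\operatorname{sdim}K=\mathbb E\|\Pi_Kg\|^2$. Let $\mathbb S$ denote the unit sphere. We use three standard facts.

- **Concentration** [17]. If $F$ is $b$-Lipschitz, then $\operatorname{Var}F(g)\le b^2$, and each tail of $F(g)-\mathbb EF(g)$ at $u$ is at most $e^{-u^2/(2b^2)}$. For $F\ge0$, the mean and root mean square thus differ by at most $b$.
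- **Width** [5, Proposition 10.2]. For $K\neq\{0\}$, we have $\operatorname{gw}(K\cap\mathbb S)^2\le\operatorname{sdim}K\le\operatorname{gw}(K\cap\mathbb S)^2+1$.
- **Gordon's inequality** [15]. For compact $X\subset\mathbb S$ and $Y\subset b\,\mathbb S$, and a real standard Gaussian matrix $H$,

$$
\mathbb E\min_{x\in X}\max_{y\in Y}\langle y,Hx\rangle\ge\operatorname{gw}(Y)-b\operatorname{gw}(X). \tag{2}
$$

## 3 Proposed Threshold

### 3.1 Optimality Condition

Put $\nu=p\lambda\|\hat{\mathcal X}\|_1^{p-1}$. For a lateral slice $\hat x$ with $s\ge1$ nonzero entries, define

$$
\sigma=\operatorname{sign}(\hat x)+\hat x/\nu,\qquad
D=\{v:\ v_i=\sigma_i\text{ if }\hat x_i\ne0,\quad |v_i|\le1\text{ otherwise}\}.
$$

The objective in (1) has subdifferential $\hat{\mathcal X}+\nu\,\partial\|\hat{\mathcal X}\|_1$ at $\hat{\mathcal X}$. Hence **(1) recovers $\hat{\mathcal X}$ if and only if $\mathcal R\cap D\ne\emptyset$ for every nonzero lateral slice**. Everything below also holds for $\nu=\infty$, where the condition says that $\hat{\mathcal X}$ minimizes the $\ell_1$-norm under the constraints.

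For unstructured Gaussian measurements of $\hat x$, the usual threshold formula [5] is

$$
\delta=\inf_{\alpha>0}\mathbb E\operatorname{dist}^2(g,\alpha D)
=\inf_{\alpha>0}\big\{s+\alpha^2\|\sigma\|^2+(n-s)\,\mathbb E(|\gamma|-\alpha)_+^2\big\}, \tag{3}
$$

where $\gamma\sim N(0,1)$. We have $\delta\le n$. Gaussian tail estimates give $\delta\sim2\|\sigma\|^2\log(n/\|\sigma\|^2)$ when $\|\sigma\|^2/n\to0$.

**Remark 3.1.** The convergence of the Kaczmarz iterates to the solution of (1) requires the exact proximal map, which is computed in [18]. For $p>1$, the derivation of the closed form in [1, Lemma 3.1] presupposes that no entry is thresholded to zero.

### 3.2 Slice Dimension

**Definition 3.2.** For a nonempty closed convex set $D$ with $0\notin D$, let

$$
r(g)=\inf_{v\in D}\ \max_{\omega:\,v_\omega\ne0}\frac{\operatorname{dist}(g_\omega,\mathbb R_+v_\omega)}{\sqrt{d_\omega}}.
$$

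The **slice dimension** of $D$ is $\kappa_L(D)=(\mathbb E\,r(g))^2$.

The function $r$ is $1$-Lipschitz. It is the infimum of the numbers $r$ for which the second-order cone system

$$
v\in D,\qquad w_\omega\ge0,\qquad \|w_\omega g_\omega-v_\omega\|\le r\sqrt{d_\omega}\,w_\omega\quad(\omega\in\Omega) \tag{4}
$$

is feasible. To see this, divide by $w_\omega$ when $v_\omega\ne0$, and take $w_\omega=0$ otherwise. One Gaussian sample and a bisection therefore estimate $\sqrt{\kappa_L(D)}$ with standard deviation at most one.

## 4 Recovery Analysis

The first theorem locates the transition.

**Theorem 4.1.** *Let $\kappa$ be the largest value of $\kappa_L(D)$ among the nonzero lateral slices of $\hat{\mathcal X}$, and let $0<\varepsilon<1$.*

1. *If $n_1\ge(1+\varepsilon)\kappa$, then (1) recovers $\hat{\mathcal X}$ with probability at least $1-ClNe^{-c\varepsilon^2n_1}$.*
2. *If $n_1\le(1-\varepsilon)\kappa$, then (1) recovers $\hat{\mathcal X}$ with probability at most $CNe^{-c\varepsilon^2n_1}$.*

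Each lateral slice receives $n_1N$ scalar measurements, so $N\kappa_L(D)$ is the quantity to compare with $\delta$.

**Theorem 4.2.** *Put $\Lambda=\sqrt{\log(eN)\log(en)}$. For every transform and every nonzero lateral slice,*

$$
\sqrt{\frac{\delta-s}{N}}-C\Lambda\ \le\ \sqrt{\kappa_L(D)}\ \le\ \sqrt{\frac{\mu\delta}{N}}+C\Lambda .
$$

*If $\mu=1$, or if all columns of $\hat x$ have equally many nonzero entries, then $\delta-s$ may be replaced by $\delta$.*

The Fourier transform of any order has $\mu=1$. Its threshold is therefore $(1+o(1))\delta$ scalar measurements whenever $\delta/N\gg\Lambda^2$. Moreover, (3) and $\|\sigma\|^2\ge s$ give $s/\delta\to0$ as $s/n\to0$. In that regime no transform does asymptotically better, even one chosen with knowledge of $\hat{\mathcal X}$.

The third theorem gives the position of the threshold between these bounds. Define

$$
\Gamma_L(D)=\min_{z\in D}\ \max_{t\in[N]}\ \sum_{\omega\in\Omega}|U_{\omega t}|^2\|z_\omega\|^2 .
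$$

Averaging over $t$ gives a lower bound, and taking $z=\sigma$ gives an upper bound:

$$
\|\sigma\|^2\le N\Gamma_L(D)\le\mu\|\sigma\|^2. \tag{5}
$$

**Theorem 4.3.** *Fix $L$. Along any sequence of nonzero lateral slices with $\|\sigma\|^2/n_2\to0$,*

$$
\kappa_L(D)=(2+o(1))\,\Gamma_L(D)\log\frac{n_2}{\|\sigma\|^2}.
$$

## 5 Extensions

### 5.1 General Blocks and Regularizers

Theorem 4.1 is a case of the following kinematic formula.

**Theorem 5.1.** *Let $\Omega$ be finite, let $\mathbb F_\omega\in\{\mathbb R,\mathbb C\}$ have real dimension $d_\omega$, and let $G_\omega\in\mathbb F_\omega^{k_\omega\times a_\omega}$ be independent standard Gaussian matrices. Put $k=\min_\omega k_\omega$ and $\mathcal R=\bigoplus_\omega\operatorname{range}G_\omega^*$. For a nonempty closed convex set $D\subset\bigoplus_\omega\mathbb F_\omega^{a_\omega}$ with $0\notin D$, let*

$$
\beta=\mathbb E\inf_{v\in D}\ \max_{\omega:\,v_\omega\ne0}\frac{\operatorname{dist}(g_\omega,\mathbb R_+v_\omega)}{\sqrt{d_\omega k_\omega}}.
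$$

*Then, for $0<\varepsilon<1$,*

$$
\begin{aligned}
\beta\le1-\varepsilon&\ \Longrightarrow\ \mathbb P(\mathcal R\cap D=\emptyset)\le C|\Omega|e^{-c\varepsilon^2k},\\
\beta\ge1+\varepsilon&\ \Longrightarrow\ \mathbb P(\mathcal R\cap D\ne\emptyset)\le C|\Omega|e^{-c\varepsilon^2k}.
\end{aligned}
$$

Taking $D=\partial f(\hat x)$ determines when $\hat x$ minimizes an arbitrary finite convex regularizer $f$ under block-diagonal Gaussian constraints.

### 5.2 Low-Rank Regularization

Suppose that $\|\mathcal X\|_1$ in (1) is replaced by the sum of the nuclear norms of the transformed frontal slices. Projecting these slices onto $\operatorname{range}G_\omega^*$ sends all feasible tensors to the same feasible tensor, and increases neither term of the objective. That tensor is therefore the solution for every $\lambda$ and $p$; the matrix version of this observation is known [19]. If $n_1<n_2$, it equals the fixed tensor $\hat{\mathcal X}$ with probability zero. Thus the nuclear norm saves no measurements in this model.

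## 6 Comparison of Transforms

Fix a slice $\hat x$ and append zero tubes, so that $n_2\to\infty$. By Theorem 4.3, the ratio $N\kappa_L(D)/\delta$ tends to

$$
\pi_L=N\Gamma_L(D)/\|\sigma\|^2,
$$

which we call the *cost* of $L$ on $\hat x$.

**Corollary 6.1.** *For every transform and every $p$, the supremum of $\pi_L$ over tensors and $\lambda$ equals $\mu$. For any fixed $p$ and $\lambda$, and also for $\nu=\infty$, the cost is one on all tensors if and only if $\mu=1$.*

*Proof.* By (5), $1\le\pi_L\le\mu$. Choose $(\omega,t)$ attaining $\mu$, and a unit tube $u$ in the span of the real and imaginary parts of row $\omega$. Let $u$ be the only nonzero tube, and choose $\lambda$ so that $\nu=1/M$. On that tube, every $z\in D$ lies within $\sqrt N$ of $Mu$. For $M>\sqrt N$ it follows that

$$
\pi_L\ge\mu\,(M-\sqrt N)^2/(M+\sqrt N)^2,
$$

which tends to $\mu$ as $M\to\infty$.

If $\mu>1$, some column $t$ of $U$ has entries of unequal modulus. Let $\hat x$ have a single nonzero entry, in column $t$. If $\pi_L=1$, a minimizer $z$ satisfies $\|z\|^2\le N\Gamma_L(D)=\|\sigma\|^2$, so $z=\sigma$. But then $\pi_L\ge N\sum_\omega d_\omega|U_{\omega t}|^4>1$, a contradiction. ∎

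For the following transforms, the worst-case values hold for each fixed $p$ and $\lambda$.

| Transform | Worst-case cost |
|---|---|
| Fourier or Hadamard | $1$ |
| Orthonormal DCT-II, all $n_i$ even | between $\prod_{i=3}^m(2-2/n_i)$ and $2^{m-2}$ |
| Haar | $N/2^{m-2}$ |
| Identity | $N$ |

The upper bounds follow from $\pi_L\le\mu$. For Haar, take one tube equal to a product of finest-scale wavelets. Its coefficient on that row of $U$ is the same for all $z\in D$, so $\pi_L=\mu$. For the identity, take a single nonzero entry.

For a DCT mode of length $q$, take $u=(1,\ldots,1,-1,\ldots,-1)$ with mean zero, and denote its coefficients by $\tilde u_k$. The DCT-II diagonalizes the path Laplacian, so $\sum_k4\sin^2(\pi k/2q)\,\tilde u_k^2=4$. At the first position $t$,

$$
\sum_k|U_{kt}|^2\tilde u_k^2=\frac2q\sum_{k\ge1}\cos^2\!\Big(\frac{\pi k}{2q}\Big)\tilde u_k^2=2-\frac2q .
$$

A tube equal to the product of these vectors has full support and gives the stated lower bound. For the $50\times50$ tubes used in [1], its cost exceeds $3.84$.

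## 7 Conclusions and Future Works

We have located the recovery threshold of (1) for arbitrary transforms and identified the coherence as the exact worst-case cost of a transform. The results concern a fixed tensor and noiseless Gaussian measurements. Theorem 4.1 is informative when $n_1\gg\log(elN)$, and the errors in Theorem 4.2 are negligible when $\delta/N\gg\Lambda^2$. We do not settle the case of a bounded number of horizontal slices, or that of noisy data.

## Appendix A. Proof of Theorems 4.1 and 5.1

Inequality (2) concerns real matrices. The first two lemmas supply what we need for complex blocks.

**Lemma A.1.** *Let $\mathbb F\in\{\mathbb R,\mathbb C\}$ and $0<\varepsilon\le1$. Let $K_1\subset\mathbb F^a$ and $K_2\subset\mathbb F^b$ be closed convex cones with*

$$
\operatorname{sdim}K_2-1\ge(1+\varepsilon)\operatorname{sdim}K_1 .
$$

*For a standard Gaussian $H\in\mathbb F^{b\times a}$, put $Y=\{x\in K_1:Hx\in K_2^\circ\}$. Then, for $\theta\ge1$,*

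$$
\mathbb P(\operatorname{sdim}Y>C\theta/\varepsilon)\le e^{-\theta}.
$$

*Proof.* Assume $K_1\ne\{0\}$ and regard both spaces as real. For any real-linear $H$, define

$$
\Psi(H,\xi)=\max_{x\in K_1}\Big\{\langle\xi,x\rangle-\tfrac\theta2\|x\|^2-\tfrac12\|\Pi_{K_2}Hx\|^2\Big\},\qquad \psi(H)=\mathbb E_\xi\Psi(H,\xi),
$$

with $\xi$ standard Gaussian. Restricting the maximum to $Y$ gives $\operatorname{sdim}Y\le2\theta\psi(H)$.

*Step 1: real matrices.* Let $H_0$ be a real standard Gaussian matrix between these spaces. Put $R=\varepsilon^{-1/2}$ and

$$
Z=\min_{x\in K_1\cap\mathbb S}\ \max_{u\in K_2\cap\mathbb S}\big(R\langle u,H_0x\rangle-\langle\xi,x\rangle\big).
$$

Apply (2), treating $\xi$ as an additional row. By the hypothesis and the width bound,

$$
\mathbb EZ\ge R\operatorname{gw}(K_2\cap\mathbb S)-\sqrt{1+R^2}\operatorname{gw}(K_1\cap\mathbb S)\ge0 .
$$

Hence $\mathbb EZ_-^2\le\operatorname{Var}Z\le1+R^2$. Every $x\in K_1$ satisfies $\langle\xi,x\rangle\le R\|\Pi_{K_2}H_0x\|+Z_-\|x\|$. Therefore $\Psi\le R^2/2+Z_-^2/(2\theta)$, and $\mathbb E\psi(H_0)\le2/\varepsilon$.

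*Step 2: derivatives.* With $\varphi_i$ the convex indicator of $K_i$, we have

$$
\Psi=\max_x\min_y\Big\{\langle\xi,x\rangle-\tfrac\theta2\|x\|^2-\varphi_1(x)+\tfrac12\|y\|^2+\varphi_2(y)-\langle y,Hx\rangle\Big\}.
$$

In Steps 2 and 3, replace each $\varphi_i$ by the convex $C^2$ function $j\sum_{h\le j}\langle v_h,\cdot\rangle_+^3$, where $(v_h)$ is dense in $K_i^\circ$. These functions vanish on $K_i$ and increase to its indicator as $j\to\infty$.

Let $(x,y)$ be the unique saddle point. Comparison with $(0,y)$, using strong concavity, and with $(x,0)$ gives

$$
\sqrt\theta\,\|x\|\|y\|\le\tfrac\theta2\|x\|^2+\tfrac12\|y\|^2\le\Psi\le\frac{\|\xi\|^2}{2\theta}. \tag{6}
$$

Since $\nabla_H\Psi=-yx^T$, it follows that

$$
\Psi(H',\xi)\le e^{\|H'-H\|/\sqrt\theta}\,\Psi(H,\xi). \tag{7}
$$

Differentiating the saddle equations in a direction $M$ gives

$$
\begin{pmatrix}\dot x\\ \dot y\end{pmatrix}=B\begin{pmatrix}-M^Ty\\ Mx\end{pmatrix},\qquad
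B=\begin{pmatrix}\theta I+\nabla^2\varphi_1&H^T\\-H&I+\nabla^2\varphi_2\end{pmatrix}^{-1}.
$$

The symmetric part of $B^{-1}$ dominates $\Sigma^2$, where $\Sigma=\operatorname{diag}(\sqrt\theta I,I)$. Thus $\Sigma B\Sigma$ has operator norm at most one. In particular, $B_{12}$ and $B_{21}$ have operator norm at most $\theta^{-1/2}$. The Hessian is

$$
\begin{aligned}
\nabla^2\Psi[M,\tilde M]={}&\langle\tilde M^Ty,B_{11}M^Ty\rangle-\langle B_{22}Mx,\tilde Mx\rangle\\
&+\langle B_{21}M^Ty,\tilde Mx\rangle-\langle\tilde M^Ty,B_{12}Mx\rangle .
\end{aligned} \tag{8}
$$

*Step 3: complex matrices.* Suppose $\mathbb F=\mathbb C$. Let $J$ denote multiplication by $i$, and put $TM=J^TMJ$. The operator $T$ is a symmetric involution. The real form $H_1$ of a complex standard Gaussian matrix has the law of $(H_0+TH_0)/\sqrt2$, so its covariance is $I+T$.

Take $H_0,H_1$ independent and put $H_u=\sqrt{1-u}\,H_0+\sqrt u\,H_1$. Gaussian integration by parts, justified by (6) and (8), gives

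$$
\frac{d}{du}\mathbb E\Psi(H_u,\xi)=\tfrac12\,\mathbb E\nabla^2\Psi(H_u,\xi)[M,TM],
$$

where $M$ is an independent real standard Gaussian matrix.

Average (8) over $M$ with $\tilde M=TM$. Since $x\perp Jx$, the vectors $Mx$ and $MJx$ are independent and centered. So are $M^Ty$ and $M^TJy$. The first two terms therefore have mean zero. For the last two, use the identity $\mathbb E\langle XM^Ty',Mx'\rangle=\langle y',Xx'\rangle$, valid for fixed $X,x',y'$. Each mean is at most $\theta^{-1/2}\|x\|\|y\|\le\Psi$ in absolute value. Thus $\frac d{du}\mathbb E\Psi\le\mathbb E\Psi$, and

$$
\mathbb E\psi(H_1)\le e\,\mathbb E\psi(H_0). \tag{9}
$$

*Step 4: concentration.* Remove the smoothing, first in $\varphi_2$ and then in $\varphi_1$. The values converge by monotonicity and coercivity, and (6) permits dominated convergence. Hence (7) and (9) hold for the original $\Psi$.

For either field we now have $\mathbb E\log\psi(H)\le\log(2e/\varepsilon)$. By (7), $\log\psi$ is $\sqrt{2/\theta}$-Lipschitz in the standard Gaussian coordinates of $H$. It exceeds its mean by $2$ with probability at most $e^{-\theta}$. The bound $\operatorname{sdim}Y\le2\theta\psi(H)$ completes the proof. ∎

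**Lemma A.2.** *Let $\mathbb F$ have real dimension $d\in\{1,2\}$. Let $K\subset\mathbb F^a$ be a closed convex cone, let $G\in\mathbb F^{k\times a}$ be standard Gaussian, and let $0<\varepsilon<1$.*

1. *If $\operatorname{sdim}K\le(1-\varepsilon)dk$, then $\mathbb P(K\cap\ker G\ne\{0\})\le Ce^{-c\varepsilon^2k}$.*
2. *If $\operatorname{sdim}K\ge(1+\varepsilon)dk$, then $\mathbb P(G^*y\in K^\circ\text{ for some }y\ne0)\le Ce^{-c\varepsilon^2k}$.*

*Proof.* Put $\theta=c_0\varepsilon^2k$ and $j=\lfloor\varepsilon k/2\rfloor$, with $c_0\le1/8$ a small constant. We may assume $\theta\ge1$. Then $\varepsilon k\ge8$ and $j\ge\max(4,\varepsilon k/4)$.

A fixed closed convex cone $Y$ with $\operatorname{sdim}Y\le j/4$ meets the kernel of $j$ Gaussian rows nontrivially with probability at most $e^{-cj}$. Indeed, keep only the real parts of these equations. By (2), the minimum of their norm on $Y\cap\mathbb S$ has mean at least $\sqrt{j-1}-\sqrt j/2$, and this minimum is $1$-Lipschitz.

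For part 1, apply Lemma A.1 with $\varepsilon/4$ to the first $k-j$ rows, taking $K_1=K$ and $K_2=\mathbb F^{k-j}$. Outside an event of probability $e^{-\theta}$, the resulting cone satisfies $\operatorname{sdim}Y\le4Cc_0\varepsilon k\le j/4$. Now use the remaining $j$ rows.

For part 2, append $j$ Gaussian rows to $G$ and let $H$ be the adjoint of the enlarged matrix. Lemma A.1 with $\varepsilon/4$, $K_1=\mathbb F^{k+j}$ and $K_2=K$ gives the same bound on $\operatorname{sdim}Y$. The event in question is $Y\cap(\mathbb F^k\times\{0\})\ne\{0\}$. The law of $Y$ is invariant under the orthogonal or unitary group of $\mathbb F^{k+j}$. We may therefore replace $\mathbb F^k\times\{0\}$ by the kernel of $j$ independent Gaussian rows and conclude as before. ∎

*Proof of Theorem 5.1.* Write $\beta=\mathbb EF(g)$. The function $F$ is $k^{-1/2}$-Lipschitz. For $r>0$, introduce the independent convex cones

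$$
K_\omega=\{0\}\cup\big\{ab:\ a>0,\ \|b-g_\omega\|<r\sqrt{d_\omega k_\omega}\big\}.
$$

Then $F(g)<r$ if and only if $D$ meets $\prod_\omega K_\omega$. We replace the factors $K_\omega$ by $\operatorname{range}G_\omega^*$ one at a time.

At step $\omega$, condition on all other factors. Let $Q$ be the set of components $v_\omega$ of those $v\in D$ whose other components lie in these factors. This set is convex. If $Q$ is empty or contains zero, the replacement changes nothing. Otherwise put $K=Q^\circ$. We have three facts.

- The cone $K_\omega$ meets $Q$ if and only if $\operatorname{dist}(g_\omega,K^\circ)<r\sqrt{d_\omega k_\omega}$. This distance is $1$-Lipschitz and has second moment $\operatorname{sdim}K$.
- If $\operatorname{range}G_\omega^*$ misses $Q$, separation gives a nonzero vector in $K\cap\ker G_\omega$.
- If $\operatorname{range}G_\omega^*$ meets $Q$, then $G_\omega^*y\in K^\circ$ for some $y\ne0$.

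Suppose $\beta\le1-\varepsilon$, and take $r=1-\varepsilon/2$. The initial intersection probability is at least $1-e^{-\varepsilon^2k/8}$. If $\operatorname{sdim}K\ge(1-\varepsilon/2)d_\omega k_\omega$, the first fact shows that the conditional probability before the replacement is at most $Ce^{-c\varepsilon^2k}$. Otherwise, the second fact and Lemma A.2 show that the conditional probability afterwards is at least $1-Ce^{-c\varepsilon^2k}$. In both cases the replacement lowers the probability by at most $Ce^{-c\varepsilon^2k}$.

Suppose $\beta\ge1+\varepsilon$, and take $r=1+\varepsilon/2$. The initial probability is at most $e^{-\varepsilon^2k/8}$. If $\operatorname{sdim}K\le(1+\varepsilon/2)d_\omega k_\omega$, the conditional probability before the replacement is at least $1-Ce^{-c\varepsilon^2k}$. Otherwise, the third fact and Lemma A.2 bound the probability afterwards by $Ce^{-c\varepsilon^2k}$. In both cases the replacement raises the probability by at most $Ce^{-c\varepsilon^2k}$.

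Summing over $\omega$ proves both assertions. ∎

*Proof of Theorem 4.1.* Take $k_\omega=n_1$, so that $\beta=\sqrt{\kappa_L(D)/n_1}$, and apply Theorem 5.1 with $\varepsilon/4$. Part 1 follows by a union bound over the lateral slices. For part 2, use a slice attaining $\kappa$. ∎

## Appendix B. Proof of Theorem 4.2

For $w\in\mathbb R_+^\Omega$, write $Wg=(w_\omega g_\omega)_\omega$ and $|w|^2=\sum_\omega d_\omega w_\omega^2$. The column $(Wg)(t)$ has law $N(0,\tau_t^2I)$, where

$$
\tau_t^2=\sum_\omega d_\omega|U_{\omega t}|^2w_\omega^2,\qquad \sum_t\tau_t^2=|w|^2,\qquad \tau_t^2\le\frac{\mu|w|^2}{N}. \tag{10}
$$

The next lemma reveals the frequencies in decreasing order of weight, as [16] does for Hadamard transforms. An additional supremum over the unrevealed variance makes the argument work for every $U$.

**Lemma B.1.** *Let $B=\prod_tB_t$, where the $B_t\subset\mathbb R^{n_2}$ are nonempty and closed. Put $M_B(w)=(\mathbb E\operatorname{dist}^2(Wg,B))^{1/2}$. With probability at least $1-1/(100n^2)$,*

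$$
\sup_{|w|^2\le N}\big|\operatorname{dist}(Wg,B)-M_B(w)\big|\le C\Lambda\sqrt N .
$$

*Proof.* Outside an event of probability $1/(200n^2)$, we have $\|g\|\le C\sqrt n$. Rounding the weights down to multiples of $1/n$ then changes both terms by at most $C$. It suffices to treat rounded weights.

Order the frequencies by decreasing weight. Split them into consecutive groups $I_1,\ldots,I_q$ of sizes $1,2,4,\ldots$, the last possibly smaller. Put $b_i=\max_{\omega\in I_i}w_\omega$. Since $b_i$ is at most every weight in $I_{i-1}$,

$$
q\le C\log(eN),\qquad \sum_i2^ib_i^2\le6N. \tag{11}
$$

Let $u_i$ be the part of $Wg$ on the first $i$ groups, with $u_0=0$. Let $a_{it}^2$ be the variance of an entry of $(u_i-u_{i-1})(t)$. Then $\sum_ta_{it}^2\le2^ib_i^2$. For an independent standard Gaussian $g'\in\mathbb R^{n_2}$, define

$$
\phi_t(u,a)=\big(\mathbb E\operatorname{dist}^2(u+ag',B_t)\big)^{1/2},
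$$

$$
e_{it}=\sup_{0\le a\le\sqrt N}\Big|\phi_t(u_i(t),a)-\phi_t\Big(u_{i-1}(t),\sqrt{a^2+a_{it}^2}\Big)\Big|,\qquad e_i=\Big(\sum_te_{it}^2\Big)^{1/2}.
$$

The function $\phi_t$ is $1$-Lipschitz in $u$ and $\sqrt{n_2}$-Lipschitz in $a$.

Fix $w$ and condition on the earlier groups. For fixed $a$, the first term in $e_{it}$ is an $a_{it}$-Lipschitz function of a standard Gaussian vector, and the second term is its root mean square. Restricting $a$ to multiples of $1/n$ costs at most $2\sqrt{n_2}/n$ and leaves at most $2n^2$ values. Concentration therefore gives

$$
\mathbb Ee_{it}^2\le Ca_{it}^2\log(en)+Cn_2/n^2,\qquad
\mathbb Ee_i\le C2^{i/2}b_i\sqrt{\log(en)}+C .
$$

Furthermore, $e_i$ is $b_i$-Lipschitz in $(g_\omega)_{\omega\in I_i}$. It depends on $w$ only through the frequencies and weights in the first $i$ groups. These have at most $(2n^3)^{2^i}$ possible values. By concentration and a union bound, outside an event of probability $1/(200n^2)$,

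$$
e_i\le C2^{i/2}b_i\sqrt{\log(en)}+C
$$

for all $i$ and all rounded $w$.

Finally, define $P_i\in\mathbb R^N$ by $P_i(t)=\phi_t\big(u_i(t),(\sum_{j>i}a_{jt}^2)^{1/2}\big)$. Then $\|P_0\|=M_B(w)$, $\|P_q\|=\operatorname{dist}(Wg,B)$ and $\|P_i-P_{i-1}\|\le e_i$. Summing over $i$ and using Cauchy–Schwarz with (11) proves the lemma. ∎

*Upper bound.* Choose $\alpha>0$ with $\mathbb E\operatorname{dist}^2(g,\alpha D)\le\delta+1$, and put $B=\sqrt\mu\,\alpha D$. The contribution of each entry to $M_B(w)^2$ increases with its variance. By (10), $M_B(w)^2\le\mu(\delta+1)$ whenever $|w|^2=N$.

Let $E(w)=Wg-\Pi_B(Wg)$. By Lemma B.1, with probability at least $1/2$, all such $w$ satisfy

$$
\|E(w)\|\le r_0\sqrt N,\qquad r_0=\sqrt{\mu\delta/N}+C\Lambda .
$$

Fix such a $g$. We choose weights that spread this residual over the frequencies as (4) requires. The vectors $(d_\omega w_\omega^2)_\omega$ with $|w|^2=N$ form a simplex, and $\sum_\omega d_\omega=N$. Brouwer's theorem therefore gives a $w$ with

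$$
d_\omega w_\omega^2=N\,\frac{\|E(w)_\omega\|^2+d_\omega}{\|E(w)\|^2+N}\qquad(\omega\in\Omega).
$$

It follows that $\|E(w)_\omega\|^2\le(r_0^2+1)\,d_\omega w_\omega^2$ for every $\omega$. After division by $\sqrt\mu\,\alpha$, the pair $(\Pi_B(Wg),w)$ satisfies (4) with $r=r_0+1$. Thus $\mathbb P(r(g)\le r_0+1)\ge1/2$. Since $\operatorname{Var}r(g)\le1$, the upper bound follows.

*Lower bound.* For $\alpha\ge0$, the function $h(u)=\mathbb E(\sqrt u\,|\gamma|-\alpha)_+^2$ is convex and satisfies $h(u)\le u$. Let $s_t$ be the number of nonzero entries of $\hat x(t)$. For $|w|^2=N$, Jensen's inequality and (3) give

$$
\begin{aligned}
M_{\alpha D}(w)^2&=\alpha^2\|\sigma\|^2+\sum_t\big[s_t\tau_t^2+(n_2-s_t)h(\tau_t^2)\big]\\
&\ge\alpha^2\|\sigma\|^2+nh(1)\ \ge\ \delta-s .
\end{aligned} \tag{12}
$$

If $\mu=1$, then every $\tau_t$ equals one. If $s_t$ is constant, Jensen's inequality applies directly to the first line. In either case the lower bound improves to $\delta$.

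Let $r=\sqrt{(\delta-s)/N}-C_1\Lambda$, and assume $r>0$. Suppose that $r(g)<r$ and $\|g\|\le4\sqrt n$. A solution of (4) has $w\ne0$, because $0\notin D$. Summing the squared inequalities and rescaling gives $|w|^2=N$, $\alpha>0$ and $v\in D$ with

$$
\|Wg-\alpha v\|\le r\sqrt N\le\sqrt n .
$$

In particular, $\alpha\|\sigma\|\le5n$. Every $v\in D$ has $\|v\|\le2n\|\sigma\|$. Rounding $\alpha\|\sigma\|$ down to a multiple of $1/(2n)$ therefore moves $\alpha v$ by at most one, and leaves at most $11n^2$ values of $\alpha$.

If the conclusion of Lemma B.1 holds for all the corresponding sets $\alpha D$, then $M_{\alpha D}(w)\le(r+C\Lambda)\sqrt N+1$ for one of them. For large $C_1$ this contradicts (12). Hence

$$
\mathbb P(r(g)<r)\le\tfrac1{16}+\tfrac{11}{100}<\tfrac12,
$$

and $\mathbb E\,r(g)\ge r-C$. The same argument applies with $\delta$ in the two special cases. ∎

## Appendix C. Proof of Theorem 4.3

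Write $S=\|\sigma\|\ge1$, $\ell=\log(n_2/S^2)\to\infty$ and $\Gamma=\Gamma_L(D)$. Implied constants may depend on $N$, so (5) gives $\Gamma\asymp S^2$. Call a tube *active* if $\hat x$ is nonzero on it. There are at most $S^2$ active tubes. Split $g=g^{\rm a}+g^{\rm i}$ into its active and inactive parts, and note that $W$ acts on each tube separately. Fix $0<\varepsilon<1$.

*Upper bound.* Choose a minimizer $z$ for $\Gamma$ that vanishes on the inactive tubes. Then $\|z\|^2\le N\Gamma=O(S^2)$. Set

$$
r^2=2(\Gamma+\varepsilon S^2)\ell,\qquad d_\omega w_\omega^2=\frac{\|z_\omega\|^2+\varepsilon S^2}{r^2}.
$$

By (10), $\tau_t^2\le1/(2\ell)$ for all $t$. Let $v\in D$ be the sum of $z$ and the entrywise projection of $Wg^{\rm i}$ onto $[-1,1]$. Since $\mathbb E(|\gamma|-a)_+^2\le e^{-a^2/2}$,

$$
\mathbb E\|Wg-v+z\|^2\le\frac{NS^2+ne^{-\ell}}{2\ell}=o(S^2).
$$

With probability tending to one, therefore,

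$$
\|w_\omega g_\omega-v_\omega\|\le\|z_\omega\|+o(S)\le r\sqrt{d_\omega}\,w_\omega\qquad(\omega\in\Omega),
$$

and hence $r(g)\le r$.

*Lower bound.* Set $r^2=2(1-\varepsilon)\Gamma\ell$, $a^2=(2-\varepsilon)\ell$ and $b^2=(2-\varepsilon/2)\ell$. Let $\gamma_j\in\mathbb R^N$ denote the inactive tubes of $g$.

Choose a finite set of unit vectors, depending only on $N$ and $\varepsilon$, such that every unit $e\in\mathbb R^N$ has $\langle e,e'\rangle\ge(1+a/b)/2$ for some $e'$ in the set. For each $e'$, the number of $\gamma_j$ within distance one of $be'$ is binomial with mean

$$
n_2e^{-(1+o(1))b^2/2}=S^2e^{(\varepsilon/4+o(1))\ell}.
$$

Such a tube satisfies $\langle\gamma_j,e\rangle\ge(a+b)/2-1\ge a+1$ for large $\ell$. Consequently, with probability tending to one,

$$
\#\{j:\langle\gamma_j,e\rangle\ge a+1\}\ge S^2e^{\varepsilon\ell/5}\quad\text{for every unit }e, \tag{13}
$$

and also $\|g^{\rm a}\|=o(r)$.

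On this event, suppose that (4) has a solution $(v,w)$. The active part $z$ of $v$ lies in $D$ and satisfies $\|z_\omega\|\le(r+\|g^{\rm a}\|)\sqrt{d_\omega}\,w_\omega$. Choose $t$ maximizing $\tau_t$. The definition of $\Gamma$ and (10) give $\Gamma\le(1+o(1))r^2\tau_t^2$. Thus $1/\tau_t\le a$ for large $\ell$.

The inactive entries of $(Wg)(t)/\tau_t$ are $\langle\gamma_j,e\rangle$ for a common unit vector $e$. The corresponding entries of $v(t)/\tau_t$ have modulus at most $a$. The count in (13) is therefore at most

$$
\frac{\|Wg-v\|^2}{\tau_t^2}\le\frac{r^2|w|^2}{\tau_t^2}\le Nr^2=O(S^2\ell),
$$

a contradiction. Hence $r(g)\ge r$ with probability tending to one.

Since $\operatorname{Var}r(g)\le1$ and $\Gamma\ell\to\infty$, both bounds pass to the mean. Letting $\varepsilon\to0$ completes the proof. ∎

## References

[1] K. Henneberger and J. Qin. Power of $\ell_1$-norm regularized Kaczmarz algorithms for high-order tensor recovery. arXiv:2405.08275.

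[2] X. Chen and J. Qin. Regularized Kaczmarz algorithms for tensor recovery. *SIAM J. Imaging Sci.*, 14, 2021.

[3] D. Donoho and J. Tanner. Counting faces of randomly projected polytopes when the projection radically lowers dimension. *J. Amer. Math. Soc.*, 22, 2009.

[4] M. Stojnic. Various thresholds for $\ell_1$-optimization in compressed sensing. arXiv:0907.3666.

[5] D. Amelunxen, M. Lotz, M. McCoy, and J. Tropp. Living on the edge: phase transitions in convex programs with random data. *Inf. Inference*, 3, 2014.

[6] Q. Han and H. Ren. Gaussian random projections of convex cones: approximate kinematic formulae and applications. arXiv:2212.05545.

[7] A. Eftekhari, H. L. Yap, C. Rozell, and M. Wakin. The restricted isometry property for random block diagonal matrices. arXiv:1210.3395.

[8] I. Y. Chun and B. Adcock. Uniform recovery from subgaussian multi-sensor measurements. arXiv:1610.05758.

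[9] E. Candès and J. Romberg. Sparsity and incoherence in compressive sampling. *Inverse Problems*, 23, 2007.

[10] M. Daniels, C. Gerbelot, F. Krzakala, and L. Zdeborová. Multi-layer state evolution under random convolutional design. arXiv:2205.13503.

[11] R. Dudeja, S. Sen, and Y. M. Lu. Spectral universality of regularized linear regression with nearly deterministic sensing matrices. arXiv:2208.02753.

[12] A projection criterion for Gaussian phase transitions in basis pursuit. arXiv:2612.44452.

[13] D. Akhtiamov, D. Bosch, R. Ghane, K. N. Varma, and B. Hassibi. A novel Gaussian min-max theorem and its applications. arXiv:2402.07356.

[14] A convex Gaussian min-max theorem for matrix variables. arXiv:2612.44434.

[15] Y. Gordon. Some inequalities for Gaussian processes and applications. *Israel J. Math.*, 50, 1985.

[16] Y. Cherapanamjeri and J. Nelson. Uniform approximations for randomized Hadamard transforms with applications. arXiv:2203.01599.

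[17] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[18] A. Prater-Bennette, L. Shen, and E. Tripp. A constructive approach for computing the proximity operator of the $p$-th power of the $\ell_1$ norm. *Appl. Comput. Harmon. Anal.*, 67, 2023.

[19] G. Liu, Z. Lin, S. Yan, J. Sun, Y. Yu, and Y. Ma. Robust recovery of subspace structures by low-rank representation. *IEEE Trans. Pattern Anal. Mach. Intell.*, 35, 2013.
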